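# Smoothed Analysis of the Contact Set in State-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the contact points of nonlinear optimal control problems whose state bound is perturbed by a Gaussian field of amplitude ε and smoothness s. We treat ordinary differential equations (d = 1) with several constraints of order at least q ≥ 2, and semilinear elliptic equations with distributed control in dimension d = 2, 3 (q = 2). Let 0 < s < 2q − d, and add an independent Gaussian linear term to the cost. Then, almost surely, every regular stationary point has a finite contact set and a unique, strictly complementary multiplier. Regularity means a continuous control and the strengthened Legendre-Clebsch condition, and is automatic in the elliptic case. Neither independence of the constraints nor a second-order sufficient condition is assumed. Locally, the number of contact points has an exponential tail and is at most of order $\varepsilon^{-d/(2q-s)}$, up to a logarithm. For a scalar constraint with smooth data, this exponent is attained on every boundary arc of order exactly q, and on every elliptic contact region, where the multiplier has a positive continuous density. For ordinary differential equations with a $C^2$ bound and 2 < s < 2q − 1, shooting is almost surely well posed, for almost every linear perturbation of the final cost.

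**Key-words:** Optimal control, higher-order state constraint, contact set, Gaussian perturbation, smoothed analysis, elliptic equation, shooting.

## 1 Introduction

This paper studies the effect of a small random error in a state constraint on the set where the constraint is active. Much of the sensitivity theory of state-constrained problems, and every shooting method, depends on the shape of this set.

Stability results without hypotheses on the contact set were proved by Malanowski [12] and Dontchev and Hager [7] for first-order constraints, and by Hermant [9] for second-order ones. They require independent constraints and a second-order sufficient condition, and give Lipschitz estimates in $L^2$. Stronger conclusions, and continuation algorithms, are available when there are finitely many nondegenerate junctions [13, 4, 10]. This hypothesis can fail: in the third-order example of Robbins [15], touch points accumulate at a boundary arc. Caponigro, Ghezzi, Piccoli and Trélat [5] obtain finitely many contacts by penalizing their number. For elliptic equations the multiplier is again a measure [6], and the contact set can have interior points.

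We perturb the data at random, as in the smoothed analysis of Spielman and Teng [17]. The main result is that noise of smoothness $0<s<2q-d$ makes the contact set of regular stationary points finite, and that it breaks a nondegenerate boundary arc or contact region into $\varepsilon^{-d/(2q-s)+o(1)}$ points. The upper bound applies to nonconvex problems with dependent constraints if the cost also has a random linear term. This term is not needed when the Hessian of the Lagrangian is coercive. The lower bound is proved for a scalar constraint with smooth data.

The closest earlier count that we know is Groeneboom's [8], for the vertices of the concave majorant of Brownian motion with parabolic drift. It corresponds to $q=d=1$, $s=1/2$, and uses a Markov structure that is absent here. Our argument starts from an idea of shape-restricted regression, where Meyer and Woodroofe [14] relate the number of active generators to a divergence. We apply a Gaussian change of variables (see [19]) whose Jacobian is exponentially large in the number of atoms of the multiplier. The use of linear perturbations and Sard's theorem follows Spingarn and Rockafellar [18]. The lower bound combines the alternative multipliers of [9] with a local energy method of the type used by Bernis [2].

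Section 2 introduces the problems and the noise, and section 3 states the results. Section 4 contains a counting theorem for minimization over measures. The results are proved in sections 5 to 7, and section 8 lists what remains open.

## 2 Preliminaries

We consider problems of the form

$$(\mathcal P_{\gamma,\zeta})\qquad \min_{u\in\mathcal U}\ J(u)-(\gamma,u)\quad\text{subject to}\quad G(u)\le\zeta\ \text{ on } S,$$

where $S$ is compact, $\gamma$ and $\zeta$ are continuous, and $(\cdot,\cdot)$ is the scalar product of $L^2$. There are two cases.

**Case (O).** Here $d=1$, $\mathcal U=L^\infty(0,T;\mathbb R^m)$, and

$$J(u)=\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\qquad G(u)=g(y),$$

with $g:\mathbb R^n\to\mathbb R^r$. We regard $G(u)$ as a function on $S=[0,T]\times\{1,\dots,r\}$. Put $g^{(0)}=g$ and $g^{(j)}=g^{(j-1)}_yf$. We always assume:

**(A0)** The maps $\ell,\phi,f,g$ are $C^\infty$, and $f$ grows at most linearly in $y$, locally uniformly in $u$.

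**(A1)** For some $q\ge2$, the maps $g^{(1)},\dots,g^{(q-1)}$ do not depend on $u$.

The components of $g$ may have different orders, and nothing is required of $g^{(q)}_u$.

**Case (E).** Here $d\in\{2,3\}$, $q=2$ and $r=1$. The domain $\Omega\subset\mathbb R^d$ is bounded and smooth, $S\subset\Omega$ is compact, $\mathcal U=L^2(\Omega)$, and

$$J(u)=\int_\Omega\big(\tfrac12u^2+\ell(x,y)\big)dx,\qquad -\Delta y+f(y)=u,\quad y|_{\partial\Omega}=0,\qquad G(u)=y|_S .$$

We assume that $\ell\in C^\infty(\overline\Omega\times\mathbb R)$ and that $f$ is $C^\infty$ and nondecreasing. The state is unique and lies in $H^2\cap H^1_0\subset C(\overline\Omega)$. By the implicit function theorem, $u\mapsto y$ is $C^2$ from $L^2$ to $H^2$.

**Notation.** The cone $\mathcal M_+$ of finite nonnegative measures on $S$ carries the weak-* topology, which makes it a Polish space. The pairing of measures and functions is $\langle\cdot,\cdot\rangle$. The letters $c,C$ denote positive constants that may change. Probability spaces are complete, so projections of Borel subsets of Polish spaces (analytic sets) are measurable.

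### 2.1 Optimality conditions

The Lagrangian is $L(u,\mu)=J(u)+\langle\mu,G(u)\rangle$, and $\mathcal Q_{u,\mu}$ denotes its Hessian with respect to $u$. It is *coercive* if $\mathcal Q_{u,\mu}(v)\ge c\|v\|_2^2$ for all $v$. A *stationary pair* of $(\mathcal P_{\gamma,\zeta})$ is a pair $(u,\mu)\in\mathcal U\times\mathcal M_+$ such that

$$D_uL(u,\mu)=\gamma,\qquad G(u)\le\zeta,\qquad\langle\mu,G(u)-\zeta\rangle=0. \tag{2.1}$$

Its *contact set* is $\{x\in S:G(u)(x)=\zeta(x)\}$.

In case (O), let $\eta(t)=\mu([t,T])\in\mathbb R^r$. Integration by parts gives

$$\langle\mu,G(u)\rangle=\eta(0)g(y_0)+\int_0^T\eta\,g^{(1)}(y)\,dt .$$

We therefore define the Hamiltonian and the costate by

$$H=\ell(u,y)+pf(u,y)+\eta g^{(1)}(y),\qquad-\dot p=H_y,\qquad p(T)=\phi_y(y(T)).$$

The first relation in (2.1) becomes $H_u=\gamma$.

**Definition 2.1.** In case (O), a pair $(u,\mu)\in\mathcal U\times\mathcal M_+$ is *regular* if $u$ is continuous and $H_{uu}$ is positive definite at every $t\in[0,T]$. In case (E), every pair is called regular.

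The classical costate is $p+\eta g_y$, and $g_yf_{uu}=0$. Hence regularity in case (O) is assumption (A3) of [9].

### 2.2 Random perturbations

Embed $[0,T]$, or $\overline\Omega$, in a larger flat torus $\mathbb T$ of dimension $d$. Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(\mathbb T;\mathbb R^r)$, ordered by increasing modulus of the frequency. For a signed measure $\nu$ on $S$, set

$$\|\nu\|_{-q}^2=\sum_j j^{-2q/d}\langle\nu,e_j\rangle^2 .$$

This is finite because $2q>d$, and $|\langle\nu,h\rangle|\le C\|\nu\|_{-q}\|h\|_{H^q(\mathbb T)}$.

Fix a nominal bound $\psi\in C(S)$ and $s>0$. The perturbed bound is

$$\zeta=\psi+\varepsilon\xi,\qquad\xi=\sum_j\sigma_j\xi_je_j,\qquad c\,j^{-1/2-s/d}\le\sigma_j\le C\,j^{-1/2-s/d},\tag{2.2}$$

where the $\xi_j$ are independent standard normal variables. Almost surely $\xi$ is of class $C^{s'}$ for all $s'<s$. Throughout the paper,

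$$\kappa:=(2q-s)/d ,$$

so that $s<2q-d$ means $\kappa>1$.

A *random tilt* is a series $\gamma=\sum_kc_k\xi_k'v_k$. Here $(v_k)$ is an orthonormal basis of $L^2$ made of continuous functions, $c_k>0$, $\sum c_k\|v_k\|_\infty<\infty$, and the $\xi'_k$ are standard normal variables, independent of each other and of $\xi$. The $c_k$ may be arbitrarily small, but they are fixed as $\varepsilon$ varies.

We use two standard facts.

**(G1)** For integers $R\ge1$ and $k\ge0$, the Salem-Zygmund inequality [11, Ch. 6] gives

$$\mathbb E\Big\|\sum_{R<j\le2R}a_j\xi_je_j\Big\|_{C^k}\le C_kR^{k/d}\Big(\log(2R)\sum_{R<j\le 2R}a_j^2\Big)^{1/2}.$$

Suppose $|a_j|\le j^{-1/2-\theta}$ with $\theta>0$. Then $\sum a_j\xi_je_j$ converges uniformly almost surely. Summing over dyadic blocks and using Gaussian concentration [3], we obtain for $x>0$

$$\mathbb P\Big(\Big\|\sum_{j>R}a_j\xi_je_j\Big\|_\infty>xR^{-\theta}\Big)\le CRe^{-cx^2}.\tag{2.3}$$

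**(G2)** Smooth functions on $\mathbb T$ belong to the Cameron-Martin space of $\xi$ [3]. Hence, if $h_1,\dots,h_k$ are smooth and linearly independent, we can write $\zeta=\zeta^0+\sum\lambda_ih_i$, where $\lambda\in\mathbb R^k$ has a density and is independent of $\zeta^0$.

## 3 The contact set of the perturbed problem

The first theorem, proved in section 5, gives finiteness and the upper bound.

**Theorem 3.1.** *In case (O) or (E), let $0<s<2q-d$, let $\zeta$ be given by (2.2), and let $\gamma$ be a random tilt.*

(i) *For each $\varepsilon>0$, the following holds almost surely for all regular stationary pairs $(u,\mu)$ of $(\mathcal P_{\gamma,\zeta})$. The contact set is finite and equals $\operatorname{supp}\mu$. The measure $\mu$ is the only multiplier of $u$. The gradients of $u\mapsto G(u)(x)$ at the contact points $x$ are linearly independent.*

(ii) *Every regular pair $(\bar u,\bar\mu)$ has a neighborhood $\mathcal N$ such that, for every integer $N\ge0$, the expected number of stationary pairs in $\mathcal N$ with at least $N$ contact points is at most*

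$$Ce^{-cN}+CN\exp(-c\,\varepsilon^2N^{2\kappa}).\tag{3.1}$$

*The neighborhood and the constants do not depend on $\varepsilon$ or $\psi$.*

(iii) *If $\mathcal Q_{\bar u,\bar\mu}$ is coercive, then (i) and (ii) hold for the pairs in $\mathcal N$ with any deterministic $\gamma$.*

Summing (3.1) shows that, for $\varepsilon\le1/2$, the largest number of contact points in $\mathcal N$ has expectation at most $C(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})^{1/\kappa}$.

For a large class of problems, no hypothesis on the solution remains.

**Corollary 3.2.** *In the setting of Theorem 3.1, consider case (E), or case (O) with $f$ affine in $u$ and $\ell_{uu}$ positive definite everywhere. Almost surely, every global solution of $(\mathcal P_{\gamma,\zeta})$ belongs to a regular stationary pair, and so has a finite contact set.*

The lower bound concerns a nominal solution with a boundary arc or a contact region.

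**(A2)** We have $r=1$, and $(\bar u,\bar\mu)$ is a regular stationary pair of $(\mathcal P_{\bar\gamma,\psi})$. On some open ball $B\subset S$ of $\mathbb R^d$, the functions $\bar\gamma,\psi$ are $C^\infty$ and $\bar\mu$ has a positive continuous density. In case (O), $g^{(q)}_u(\bar u,\bar y)\ne0$ on $B$.

**Theorem 3.3.** *Assume (A2), and let $\zeta$ be given by (2.2). There exist $c,\delta>0$ and a neighborhood $\mathcal N$ of $(\bar u,\bar\mu)$ such that the following holds with probability tending to one as $\varepsilon\to0$. For every $\gamma$ with $\|\gamma-\bar\gamma\|_{C^q(B)}\le\delta$ and every stationary pair of $(\mathcal P_{\gamma,\zeta})$ in $\mathcal N$:*

(i) *if $0<s<2q$, there are at least $c(\varepsilon\log(1/\varepsilon))^{-1/\kappa}$ contact points;*

(ii) *if $s>2q$, the contact set contains a ball.*

**Corollary 3.4.** *Assume (A2), that $\mathcal Q_{\bar u,\bar\mu}$ is coercive, that $\bar\mu$ is the only multiplier of $\bar u$, and that $0<s<2q-d$. With probability tending to one as $\varepsilon\to0$, problem $(\mathcal P_{\bar\gamma,\psi+\varepsilon\xi})$ has exactly one stationary pair in a fixed small neighborhood of $(\bar u,\bar\mu)$, and its number $N_\varepsilon$ of contact points satisfies*

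$$c\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big)^{\frac d{2q-s}}\le N_\varepsilon\le C\Big(\frac{\sqrt{\log(1/\varepsilon)}}\varepsilon\Big)^{\frac d{2q-s}}.$$

These two results are proved in section 6. The last theorem, proved in section 7, returns to stability.

**Theorem 3.5.** *In case (O), let $2<s<2q-1$ and $\psi\in C^2$, and take $\gamma,\zeta$ as in Theorem 3.1. Replace $\phi(y)$ by $\phi(y)-b\cdot y$. For Lebesgue almost every $b\in\mathbb R^n$, almost surely, every regular stationary pair $(u,\mu)$ has the following properties, where $w=\zeta-g(y)$.*

(i) *There is no contact at $t=0$. At a contact point $(\tau,i)$, we have $\ddot w_i(\tau)>0$ if $\tau<T$, and $\dot w_i(T)<0$ if $\tau=T$.*

(ii) *The Jacobian of the shooting map (7.2) is invertible.*

(iii) *For all data near $(\gamma,\zeta,b)$ in $C^0\times C^2\times\mathbb R^n$, there is exactly one stationary pair whose control is near $u$ in $L^\infty$. The number of contact points is constant. The contact times, their masses, and the control in the $L^\infty$ norm are Lipschitz functions of the data. The neighborhoods and constants depend on the sample and on the pair.*

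For $q=2$, these perturbations belong to the space $L^2\times H^2$ used in [9].

## 4 Counting the atoms of an optimal measure

This section does not use the control problem. Given $\bar\mu\in\mathcal M_+$, $M>\bar\mu(S)$, $\rho>0$ and an integer $R_0\ge r$, define the compact convex set

$$\Sigma=\{\mu\in\mathcal M_+:\ \mu(S)\le M,\ \ |\langle\mu-\bar\mu,e_j\rangle|\le\rho\ \text{ for }j\le R_0\}.\tag{4.1}$$

These sets form a base of neighborhoods of $\bar\mu$. Let $\Psi:\Sigma\to\mathbb R$ be lower semicontinuous, and suppose that for some $\Lambda>0$

$$\Psi(\mu+\nu)+\Psi(\mu-\nu)-2\Psi(\mu)\le\Lambda\|\nu\|_{-q}^2\qquad\text{whenever }\mu\pm\nu\in\Sigma.\tag{4.2}$$

**Theorem 4.1.** *Let $0<s<2q-d$ and let $\zeta$ be given by (2.2). Almost surely, $\Psi+\langle\cdot,\zeta\rangle$ has a unique minimizer over $\Sigma$. The probability that its support has at least $N$ points is bounded by (3.1). The constants depend only on $M,R_0,\Lambda,q$ and the law of $\xi$.*

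*Proof.* The function

$$W=-\min_{\mu\in\Sigma}\{\Psi(\mu)+\langle\mu,\zeta\rangle\}$$

is finite and convex in $\zeta$. Almost surely it is differentiable with respect to each $\xi_j$, and then every minimizer $\mu$ satisfies

$$\partial W/\partial\xi_j=-\varepsilon\sigma_j\langle\mu,e_j\rangle.\tag{4.3}$$

This proves uniqueness.

For the estimate we may assume $N\ge2R_0$. Set $R=\lfloor N/2\rfloor$. Given $k>R$, regard $W$ as a function of $x=(\xi_{R+1},\dots,\xi_k)$, with the other coordinates frozen. By Alexandrov's theorem [1, §5.5], at almost every $x$ it has a second-order expansion with Hessian $A_k\ge0$, which is also the approximate differential of $\nabla W$. Define

$$D=\operatorname{diag}\big(j^{-2q/d}(\varepsilon\sigma_j)^{-2}\big)_{R<j\le k}.$$

*Step 1: A large support forces a large determinant.* Suppose that $\operatorname{supp}\mu$ has at least $N$ points. Choose $N$ disjoint Borel sets of positive mass. Let $V$ be the space of those linear combinations of the restrictions of $\mu$ to these sets that annihilate $e_1,\dots,e_R$. Then $\dim V\ge N/2$, and $V$ does not depend on $k$.

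If $\nu\in V$, then $|\nu|\le C\mu$, and $\nu(S)=0$ because $e_1,\dots,e_r$ span the constants. Hence $\mu\pm\tau\nu\in\Sigma$ for small $\tau$. Use $\mu\mp\tau\nu$ as a competitor at $x\pm\tau h$. By (4.2),

$$W(x+\tau h)+W(x-\tau h)-2W(x)\ge\tau^2\Big(2\sum_j\varepsilon\sigma_jh_j\langle\nu,e_j\rangle-\Lambda\|\nu\|_{-q}^2\Big).$$

The map $\nu\mapsto\hat\nu=(j^{-q/d}\langle\nu,e_j\rangle)_{j>R}$ is injective from $V$ into $\ell^2$, and $|\hat\nu|=\|\nu\|_{-q}$. Let $P$ be the orthogonal projector onto its range, and $P_k$ the projector onto the coordinates $R<j\le k$. Taking $h=D^{1/2}z$ and letting $\tau\to0$, we get

$$z^\top D^{1/2}A_kD^{1/2}z\ \ge\ \sup_{\nu\in V}\big(2\hat\nu\cdot z-\Lambda|\hat\nu|^2\big)=\Lambda^{-1}|Pz|^2 .$$

For $\lambda>0$ it follows that

$$\det(I+\lambda DA_k)\ge\det\big(I+\tfrac\lambda\Lambda P_kPP_k\big)=\det\big(I+\tfrac\lambda\Lambda PP_kP\big).$$

Since $P$ has finite rank, $PP_kP\to P$. Therefore

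$$\liminf_{k\to\infty}\det(I+\lambda DA_k)\ge(1+\lambda/\Lambda)^{N/2}.\tag{4.4}$$

*Step 2: A change of variables bounds the determinant.* The map $\mathcal T(x)=x+\lambda D\nabla W(x)$ is injective on its domain. Indeed, the monotonicity of $\nabla W$ gives

$$(\mathcal Tx-\mathcal Tx')\cdot D^{-1}(x-x')\ge(x-x')\cdot D^{-1}(x-x').$$

Let $\pi$ be the standard Gaussian density. The area formula for approximately differentiable maps [1, §5.5] yields

$$\int\pi(\mathcal Tx)\det(I+\lambda DA_k)\,dx\le1.\tag{4.5}$$

Put

$$a_j=\frac{j^{-2q/d}}{\varepsilon\sigma_j}\le C\varepsilon^{-1}j^{1/2-\kappa},\qquad Z_k=\sum_{R<j\le k}a_j\xi_je_j .$$

Because $\kappa>1$, fact (G1) shows that $Z_k$ converges uniformly to a continuous field $Z$, almost surely. By (4.3),

$$x\cdot D\nabla W=-\langle\mu,Z_k\rangle,\qquad|D\nabla W|^2=\sum_{R<j\le k}a_j^2\langle\mu,e_j\rangle^2\le v:=C\varepsilon^{-2}N^{2-2\kappa}.$$

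Consequently

$$\pi(\mathcal Tx)\ge\pi(x)\exp\big(-\lambda M\|Z_k\|_\infty-\lambda^2v/2\big).$$

Insert this in (4.5) and integrate over the frozen coordinates. Fatou's lemma and (4.4) give

$$(1+\lambda/\Lambda)^{N/2}\ \mathbb E\Big[\mathbf 1_{\{\#\operatorname{supp}\mu\ge N\}}\,e^{-\lambda M\|Z\|_\infty}\Big]\le e^{\lambda^2v/2}.\tag{4.6}$$

*Step 3: Choice of $\lambda$.* Take $\lambda=\min\{\Lambda,\,N/(8\Lambda v)\}$. Then $(1+\lambda/\Lambda)^{N/2}\ge e^{\lambda N/(4\Lambda)}$, and (4.6) implies

$$\mathbb P\Big(\#\operatorname{supp}\mu\ge N,\ M\|Z\|_\infty\le\frac N{8\Lambda}\Big)\le e^{-\lambda N/(16\Lambda)}\le e^{-N/16}+e^{-c\varepsilon^2N^{2\kappa}}.$$

By (2.3) with $\theta=\kappa-1$, the event $M\|Z\|_\infty>N/(8\Lambda)$ has probability at most $CN\exp(-c\varepsilon^2N^{2\kappa})$. Adding the two bounds gives (3.1). □

## 5 Proof of Theorem 3.1

We convexify the problem by a term of finite rank and apply Theorem 4.1 to the dual. The random tilt then allows us to remove the added term.

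### 5.1 Local convexification

**Lemma 5.1.** *Let $(\bar u,\bar\mu)$ be regular. There exist a closed ball $U\subset\mathcal U$ centered at $\bar u$, a set $\Sigma$ as in (4.1), an orthogonal projector $\Pi$ onto some $E=\operatorname{span}\{v_1,\dots,v_l\}$, and constants $K\ge0$ and $\alpha,\Lambda_0>0$ such that:*

(a) *$|\langle\nu,G(u)-G(u')\rangle|\le\Lambda_0\|\nu\|_{-q}\|u-u'\|_2$ for all $u,u'\in U$ and all signed measures $\nu$;*

(b) *$\mathcal Q_{u,\mu}(v)+K\|\Pi v\|_2^2\ge\alpha\|v\|_2^2$ for all $(u,\mu)\in U\times\Sigma$ and all $v$.*

*If $\mathcal Q_{\bar u,\bar\mu}$ is coercive, we can take $K=0$.*

*Proof.* In case (O), the time derivatives of $g(y)$ up to order $q$ are $g^{(j)}(y)$ for $j<q$, and $g^{(q)}(u,y)$. By Gronwall's lemma, $G$ is Lipschitz from $(U,\|\cdot\|_2)$ to $H^q(0,T)$. In case (E), $u\mapsto y$ is locally Lipschitz into $H^2(\Omega)$. Extension to the torus gives (a).

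Let $z$ be the linearized state in the direction $v$. In case (O),

$$\mathcal Q_{u,\mu}(v)=\int_0^TD^2_{(u,y)}H\,(v,z)^2dt+\phi_{yy}(y(T))\,z(T)^2 .$$

If $(u,\mu)\to(\bar u,\bar\mu)$, then $\eta\to\bar\eta$ in $L^1$, so $(y,p)\to(\bar y,\bar p)$ uniformly. The operators $v\mapsto z$ converge in norm from $L^2$ to $C^0$. Moreover $\eta$ appears explicitly only in the term that is quadratic in $z$. Hence $\mathcal Q_{u,\mu}\to\mathcal Q_{\bar u,\bar\mu}$ in the norm of quadratic forms on $L^2$.

In case (E),

$$\mathcal Q_{u,\mu}(v)=\|v\|_2^2+\int_\Omega\big(\ell_{yy}-pf''(y)\big)z^2dx,$$

where $p\in L^2$ is defined by $(p,v)=\int\ell_yz\,dx+\langle\mu,z\rangle$. Since $v\mapsto z$ is compact into $C(\overline\Omega)$, the function $p\in L^2$ depends continuously on $(u,\mu)$. The same convergence follows.

In both cases $\mathcal Q_{\bar u,\bar\mu}(v)$ is the sum of a coercive form and $(\mathcal Kv,v)$, with $\mathcal K$ compact. We have

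$$|(\mathcal Kv,v)|\le\|\mathcal K\|\|\Pi v\|_2\|v\|_2+\|\mathcal K(I-\Pi)\|\|v\|_2^2,$$

and $\|\mathcal K(I-\Pi)\|\to0$ as $l\to\infty$. Thus (b) holds at $(\bar u,\bar\mu)$ for large $l$ and $K$. After halving $\alpha$, it holds on a neighborhood. □

For $\beta\in L^2$, define

$$L_\beta(u,\mu)=L(u,\mu)+\tfrac K2\|\Pi u\|_2^2-(\beta,u),\qquad\Psi_\beta(\mu)=-\min_{u\in U}L_\beta(u,\mu).$$

The set $U$ is closed, bounded and convex in $L^2$. On it, $L_\beta(\cdot,\mu)$ is continuous and $\alpha$-strongly convex for the $L^2$ norm, so it has a unique minimizer $u_\mu$. The function $\Psi_\beta$ is lower semicontinuous, as a supremum of continuous functions. By Lemma 5.1,

$$L_\beta(u,\mu\pm\nu)\ge-\Psi_\beta(\mu)\pm\langle\nu,G(u_\mu)\rangle+\tfrac\alpha2\|u-u_\mu\|_2^2-\Lambda_0\|\nu\|_{-q}\|u-u_\mu\|_2 .$$

Minimize over $u$ and add the two inequalities. This shows that $\Psi_\beta$ satisfies (4.2) with $\Lambda=\Lambda_0^2/\alpha$, for every $\beta$.

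Let $\hat u(\beta,\zeta)$ be the minimizer over $U$ of the strongly convex function

$$u\mapsto\max_{\mu\in\Sigma}\{L_\beta(u,\mu)-\langle\mu,\zeta\rangle\}.$$

As a map into $L^2$, it is $1/\alpha$-Lipschitz in $\beta$ and continuous in $\zeta$.

Call $(u,\mu)\in U\times\Sigma$ a *$(\beta,\zeta)$-pair* if $u$ minimizes $L_\beta(\cdot,\mu)$ over $U$ and the last two relations of (2.1) hold. Such a pair is a saddle point of $L_\beta(u,\mu)-\langle\mu,\zeta\rangle$. Therefore

$$u=\hat u(\beta,\zeta),\qquad\mu\in\operatorname{argmin}_\Sigma\{\Psi_\beta+\langle\cdot,\zeta\rangle\}.\tag{5.1}$$

**Lemma 5.2.** *Fix $\beta$. Almost surely there is at most one $(\beta,\zeta)$-pair, and its contact set is finite and equal to $\operatorname{supp}\mu$. The probability that there is a pair with at least $N$ contact points is bounded by (3.1), uniformly in $\beta$.*

*Proof.* By (5.1) and Theorem 4.1, it remains to exclude contact points outside $\operatorname{supp}\mu$.

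For a smooth $\chi\ge0$, let $\mathcal E_\chi$ be the set of $\zeta$ that admit a pair with $\chi=0$ on $\operatorname{supp}\mu$ and $\chi>0$ at some contact point. Let $\zeta\in\mathcal E_\chi$ and $\lambda>0$. The same pair is a $(\beta,\zeta+\lambda\chi)$-pair, and it now has no contact where $\chi>0$. By (5.1), all $(\beta,\zeta+\lambda\chi)$-pairs have this control. Hence $\zeta+\lambda\chi\notin\mathcal E_\chi$.

Each line of direction $\chi$ thus meets $\mathcal E_\chi$ at most once, and $\mathcal E_\chi$ is null by (G2). Countably many bump functions $\chi$ suffice to separate points from closed subsets of $S$. □

### 5.2 Return to the original problem

By convexity, a stationary pair of $(\mathcal P_{\gamma,\zeta})$ in $U\times\Sigma$ is a $(\beta,\zeta)$-pair for $\beta=\gamma+K\Pi u$. In particular,

$$\beta-K\Pi\hat u(\beta,\zeta)=\gamma.\tag{5.2}$$

This $\beta$ depends on $\zeta$, so Lemma 5.2 does not apply directly.

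**Lemma 5.3.** *There is a constant $C$, independent of $\varepsilon$ and $\psi$, such that for every analytic set $\mathcal B\subset L^2\times C(S)$,*

$$\mathbb E\,\#\{\beta:\ \text{(5.2) holds and }(\beta,\zeta)\in\mathcal B\}\le C\sup_\beta\mathbb P\big((\beta,\zeta)\in\mathcal B\big).$$

*Proof.* Condition on $\zeta$ and on $\gamma'=(I-\Pi)\gamma$. The vector $\Pi\gamma$ is independent of both and has a Gaussian density $\pi_E$ on $E$. The solutions of (5.2) are the points $\beta=\gamma'+\theta$, $\theta\in E$, such that

$$\Theta(\theta):=\theta-K\Pi\hat u(\gamma'+\theta,\zeta)=\Pi\gamma .$$

The map $\Theta$ is $(1+K/\alpha)$-Lipschitz. Since $U$ is bounded, $|\Theta(\theta)-\theta|\le C_1$. Put $\pi^*(\theta)=\sup_{|\theta'|\le C_1}\pi_E(\theta+\theta')$, which is integrable. By the area formula, the conditional expectation of the count is

$$\int_E\mathbf 1_{\mathcal B}(\gamma'+\theta,\zeta)\,\pi_E(\Theta(\theta))\,|\det D\Theta(\theta)|\,d\theta\le(1+K/\alpha)^l\int_E\mathbf 1_{\mathcal B}(\gamma'+\theta,\zeta)\,\pi^*(\theta)\,d\theta .$$

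Now take expectations, first with respect to $\zeta$. □

*Proof of Theorem 3.1.* Let $\mathcal N$ consist of the pairs for which $u$ is interior to $U$ and the inequalities in (4.1) are strict. Apply Lemma 5.3 to the set of $(\beta,\zeta)$ where the first assertion of Lemma 5.2 fails. Almost surely, that assertion then holds at every solution of (5.2). So every stationary pair $(u,\mu)\in\mathcal N$ has a finite contact set, equal to $\operatorname{supp}\mu$.

If $\mu'\ne\mu$ were another multiplier, then $(u,\mu+\tau(\mu'-\mu))$ would be a second $(\beta,\zeta)$-pair for small $\tau>0$. Hence the multiplier is unique. A linear relation between the active gradients is a measure $\nu$ on the contact set with $DG(u)^\top\nu=0$. Since $\mu$ charges every contact point, $\mu+\tau\nu$ is a multiplier for small $\tau$. Thus $\nu=0$.

The regular pairs form a separable metrizable space, because their controls are continuous in case (O). Countably many sets $\mathcal N$ therefore cover them, which proves (i).

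Almost surely, distinct stationary pairs in $\mathcal N$ have distinct $\beta$. So (ii) follows from Lemma 5.3 and the second assertion of Lemma 5.2. In the coercive case $K=0$, hence $\beta=\gamma$, and Lemma 5.2 gives (iii) directly. □

*Proof of Corollary 3.2.* By (G2), write $\zeta=\zeta^0+\lambda\mathbf 1$, and condition on $(\gamma,\zeta^0)$. The optimal value is a nonincreasing function of $\lambda$. It is therefore differentiable at almost every point of the interval on which it is finite. At such a point, any global solution $u$ is a local minimizer of

$$J-(\gamma,\cdot)+C\max_S\,(G-\zeta)_+$$

for some $C$. The first-order condition for this convex composite function gives a measure $\mu$ satisfying (2.1).

In case (O), we have $H_{uu}=\ell_{uu}>0$, and it remains to prove continuity. Consider the compact set of $(t,a)$ such that $|a|\le\|u\|_\infty$ and $H_u(a,y(t),p(t))=\gamma(t)$. By strict convexity, its projection on $[0,T]$ is injective. The image is closed and has full measure, so it is $[0,T]$. The set is thus the graph of a continuous representative of $u$. □

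## 6 Proof of Theorem 3.3

We first prove a deterministic estimate for the gap between the state and a smoothed bound.

**Lemma 6.1.** *Let $B\subset\mathbb R^d$ be a ball, $B'$ the concentric ball of half the radius, and $c_0,C_0,M>0$. There exist $\delta_0,c>0$ with the following property. Let $0\le\varrho\le\delta_0$, and let $w\ge0$ satisfy $\|w\|_{H^q(B)}\le\delta_0$ and*

$$(-\Delta)^qw=\nu-F\ \text{ in }B,\qquad F\in L^1(B),\qquad F\ge c_0-C_0\big(|D^qw|+|Dw|^2\big).\tag{6.1}$$

*Suppose that $\nu\ge0$, that $\nu(B)\le M$, and that $w\le2\varrho$ on $\operatorname{supp}\nu$. If $\varrho=0$, then $w=0$ on $B'$. If $\varrho>0$, then $\operatorname{supp}\nu$ has at least $c\varrho^{-d/(2q)}$ points.*

*Proof.* Since $2q>d$, we may assume $w\le1$. Let $B_k$ be the concentric ball whose radius is $(1+2^{-k})/2$ times that of $B$, and set

$$E_k=\int_{B_k}\big(|D^qw|^2+w\big).$$

Take a cutoff $0\le\chi\le1$ supported in $B_k$, equal to one on $B_{k+1}$, with $|D^j\chi|\le C2^{jk}$. Put

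$$A_0=\|w\|_{L^2(B_k)},\qquad A_j=2^{-jk}\|\chi^jD^jw\|_2\quad(1\le j\le q).$$

One integration by parts gives $A_j^2\le CA_{j-1}(A_{j+1}+A_j)$ for $1\le j<q$. By induction, $A_j\le\theta A_q+C_\theta A_0$ for all $j<q$ and $\theta>0$.

Testing (6.1) with $\chi^{2q}w$ gives

$$\int D^qw:D^q(\chi^{2q}w)+c_0\int\chi^{2q}w\le2M\varrho+C_0\int\chi^{2q}w\big(|D^qw|+|Dw|^2\big).$$

By Leibniz's rule, the first integral is at least $4^{qk}(A_q^2-CA_q\sum_{j<q}A_j)$. The last integral is at most $4^{qk}(A_0A_q+A_1^2)$. Absorbing the terms in $A_q$, we obtain

$$E_{k+1}\le C\varrho+C4^{qk}\int_{B_k}w^2 .$$

For small $\delta_0$ we have $E_k\le1$, and Sobolev's inequality gives $\|w\|_{L^\infty(B_k)}\le CE_k^{1/2}$. Hence

$$E_{k+1}\le C_1\varrho+C_14^{qk}E_k^{3/2}.$$

Either $E_k\le2C_1\varrho$ for some $k$, or $E_{k+1}\le2C_14^{qk}E_k^{3/2}$ for all $k$. In the second case, induction gives $E_k\le16^{-qk}E_0$ if $E_0$ is small. In both cases,

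$$\int_{B'}\big(|D^qw|^2+w\big)\le2C_1\varrho.\tag{6.2}$$

This settles the case $\varrho=0$.

For small $h$, the ball $B'$ contains at least $c_1h^{-d}$ disjoint open cubes of side $h$. Suppose that $\operatorname{supp}\nu$ has fewer than $c_1h^{-d}/2$ points. Then at least half of these cubes miss it. Summing rescaled bumps over the empty cubes gives a function $0\le\varphi\le1$ with

$$\langle\nu,\varphi\rangle=0,\qquad\int\varphi\ge c_2,\qquad\|D^q\varphi\|_2\le Ch^{-q}.$$

For small $\delta_0$, (6.1) and (6.2) imply

$$\tfrac12c_0c_2\le\int F\varphi=-\int D^qw:D^q\varphi\le Ch^{-q}\varrho^{1/2}.$$

This is false when $h$ is a large enough fixed multiple of $\varrho^{1/(2q)}$, and the bound follows. □

*Proof of Theorem 3.3.* Replace $B$ by a small ball whose closure lies in the original one.

*Step 1: Splitting the noise.* If $s>2q$, set $\zeta'=\varepsilon\xi$ and $\varrho=0$. If $s<2q$, set

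$$R=\big\lfloor(\varepsilon\log(1/\varepsilon))^{-1/\kappa}\big\rfloor,\qquad\zeta'=\varepsilon\sum_{j\le R}\sigma_j\xi_je_j,\qquad\varrho=R^{-2q/d}.$$

In the latter case (G1) gives

$$\mathbb E\|\zeta'\|_{C^{2q}}\le C\varepsilon R^\kappa\sqrt{\log R}\to0,\qquad\mathbb E\|\varepsilon\xi-\zeta'\|_\infty\le C\varepsilon R^{-s/d}\sqrt{\log R}=o(\varrho).$$

So in both cases, with probability tending to one, $\|\zeta'\|_{C^{2q}}\le\delta$ and $\|\varepsilon\xi-\zeta'\|_\infty\le\varrho$. We work on this event.

For a stationary pair $(u,\mu)\in\mathcal N$, define on $B$

$$w=\psi+\zeta'+\varrho-G(u).$$

Then $w\ge0$, and $w\le2\varrho$ on $\operatorname{supp}\mu$. Since $G(\bar u)=\psi$ on $B$, the norm $\|w\|_{H^q(B)}$ is as small as we wish when $\mathcal N$, $\delta$ and $\varepsilon$ are small. We now check (6.1).

*Step 2: Case (O).* We use the multipliers of order $q$ from [9, Remark 2.2]:

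$$\eta^1=\eta,\qquad\eta^j(t)=\int_t^T\eta^{j-1},\qquad\tilde p=p-\sum_{j=2}^q\eta^jg^{(j-1)}_y(y).$$

Let $\tilde H=\ell+\tilde pf+\eta^qg^{(q)}$. Differentiation and (A1) give

$$-\dot{\tilde p}=\tilde H_y,\qquad\tilde H_u=H_u=\gamma,\qquad\tilde H_{uu}=H_{uu}.$$

By the implicit function theorem, on $B$ the control is a fixed smooth function of $(y,\tilde p,\eta^q,\gamma)$. Therefore $(y,\tilde p)$ solves a smooth differential equation with inputs $(\eta^q,\gamma)$, and

$$\frac{d^q}{dt^q}g(y)=\Gamma(y,\tilde p,\eta^q,\gamma),\qquad a:=-\frac{\partial\Gamma}{\partial\eta^q}=g^{(q)}_uH_{uu}^{-1}g^{(q)\top}_u>0,$$

with $\Gamma$ smooth. After $q-1$ further differentiations, the right-hand side is $-a\,(\eta^q)^{(q-1)}$ plus a Lipschitz function, and $a$ is Lipschitz in time. Since $(\eta^q)^{(q)}=(-1)^q\mu$, one more differentiation gives

$$(-\Delta)^qG(u)=\Phi-a\mu,$$

where $\Phi$ is a fixed continuous function of $(y,\tilde p,\eta^1,\dots,\eta^q,\gamma,\dots,\gamma^{(q)})$.

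These arguments converge uniformly on $B$ as $(u,\mu)\to(\bar u,\bar\mu)$ and $\delta\to0$. For $\eta^1$, this holds because it is monotone and its limit is continuous near $\overline B$. At the nominal pair, $\Phi-(-\Delta)^q\psi$ equals $a$ times the density of $\bar\mu$, so it has a positive lower bound. Hence (6.1) holds with $\nu=a\mu$ and

$$F=\Phi-(-\Delta)^q(\psi+\zeta')\ge c_0 .$$

*Step 3: Case (E).* We have $u=\gamma-p$ and $-\Delta p+f'(y)p=\ell_y+\mu$. Eliminating $u$ and $p$ gives $\Delta^2y=\Phi-\mu$, where

$$\Phi=2f'(y)\Delta y+f''(y)|Dy|^2+f'(y)(\gamma-f(y))-\Delta\gamma-\ell_y(x,y).$$

At the nominal pair, $\Phi-\Delta^2\psi$ is the density of $\bar\mu$. Substitute $y=\psi+\zeta'+\varrho-w$. The function $w$ is uniformly small, and the term linear in $Dw$ is handled by Young's inequality. We obtain (6.1) with $\nu=\mu$ and $F=\Phi-\Delta^2(\psi+\zeta')$.

Lemma 6.1 now gives both assertions, since $\varrho^{-d/(2q)}=R$ when $s<2q$. □

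*Proof of Corollary 3.4.* Uniqueness and the two bounds follow from Theorems 3.1(iii) and 3.3. It suffices to construct stationary pairs that tend to $(\bar u,\bar\mu)$ as $\|\zeta-\psi\|_\infty\to0$.

Apply Lemma 5.1 with $K=0$ and a small ball $U$. By the minimax theorem, $L_{\bar\gamma}(u,\mu)-\langle\mu,\zeta\rangle$ has a saddle point $(u,\mu)$ on $U\times\Sigma$. As $\zeta\to\psi$, we have $u=\hat u(\bar\gamma,\zeta)\to\bar u$ in $L^2$. Any cluster point of $\mu$ forms a saddle point with $\bar u$ for the bound $\psi$. Since $\bar u$ is feasible and interior to $U$, this cluster point is a multiplier of $\bar u$. Hence $\mu\to\bar\mu$.

The inequalities in (4.1) are therefore eventually strict. Maximality with respect to $\mu$ then gives the last two relations in (2.1).

It remains to show that $u\to\bar u$ in $\mathcal U$, since an interior minimizer satisfies the first relation. Only case (O) needs an argument. There $(y,p)\to(\bar y,\bar p)$ uniformly. Minimality over $U$ gives

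$$(H_u(u,y,p)-\bar\gamma)(\bar u-u)\ge0\quad\text{a.e.}$$

Moreover, $H$ is uniformly strongly convex in the control near $\bar u(t)$. Hence $c|u-\bar u|\le|H_u(\bar u,y,p)-\bar\gamma|$, and the right-hand side tends to zero uniformly. □

## 7 Proof of Theorem 3.5

Theorem 3.1 applies for each $b$. Also, $g_i(y_0)=\zeta_i(0)$ has probability zero. We may thus consider only pairs with finitely many contact points $(\tau_k,i_k)$, with $\tau_k>0$, masses $a_k>0$ and independent gradients.

*Step 1: The shooting map.* Let $\omega$ collect $p(0)$, the masses $a_k$, and those $\tau_k$ that are less than $T$. The pair solves

$$\dot y=f(u,y),\quad y(0)=y_0,\qquad-\dot p=H_y,\qquad H_u=\gamma,\qquad\eta_i(t)=\sum_{k:\,i_k=i}a_k\mathbf 1_{t<\tau_k}.\tag{7.1}$$

In a tube around a solution with $u$ continuous and $H_{uu}>0$, the equation $H_u=\gamma$ determines $u$. So (7.1) is a Cauchy problem parametrized by $\omega$. With $w=\zeta-g(y)$, define

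$$\mathcal S(\omega)=\Big(p(T)-\phi_y(y(T))+b,\ \ \big(w_{i_k}(\tau_k)\big)_k,\ \ \big(\dot w_{i_k}(\tau_k)\big)_{\tau_k<T}\Big).\tag{7.2}$$

The derivative of $(y,p)$ with respect to $\tau_k$ vanishes before $\tau_k$. After $\tau_k$, it solves the linearized system starting from $(0,-a_kg^{(1)}_{i_k,y})$. Its $y$-component is therefore continuous across $\tau_k$. The switching terms are additive, so this remains true when times of different constraints coincide.

It follows that $y(t)$ is $C^1$ in $(t,\omega,\gamma)$, and $p(T)$ is $C^1$ in $(\omega,\gamma)$. Since $\dot w=\dot\zeta-g^{(1)}(y)$, the map $\mathcal S$ is $C^1$ jointly in $\omega$ and the data.

*Step 2: Nondegeneracy.* Fix $\gamma$. For each choice of the indices $i_k$ and of the terminal contacts, the solutions of (7.1) with $u$ continuous and $H_{uu}>0$ form a separable metric space. Countably many of the above parametrizations cover them. It suffices to treat one, with $\omega$ in a small open set.

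Choose smooth cutoffs $\chi_k$, in component $i_k$, with disjoint supports and equal to one near $\tau_k$ for all these $\omega$. By (G2),

$$\zeta=\zeta^0+\sum_{\tau_k<T}\chi_k(t)\big(\alpha_k+\alpha_k't+\tfrac12\lambda_kt^2\big)+\sum_{\tau_k=T}\chi_k(t)(\alpha_k+\lambda_kt),$$

where the coefficients have a density and are independent of $\zeta^0$. Fix $\zeta^0$. Then

$$\mathcal S=A(\omega)\big((b,\alpha,\alpha')-\mathcal F(\omega,\lambda)\big),$$

where $A$ is invertible and $A,\mathcal F$ are $C^1$. At a zero of $\mathcal S$, we have $D_\omega\mathcal S=-A\,D_\omega\mathcal F$.

The map $(\omega,\lambda)\mapsto(\mathcal F(\omega,\lambda),\lambda)$ is $C^1$ between spaces of equal dimension. Its critical values form a null set, which proves (ii) by Fubini's theorem.

Each equation $\ddot w_{i_k}(\tau_k)=0$, or $\dot w_{i_k}(T)=0$ for a terminal contact, expresses $\lambda_k$ as a continuous function of $\omega$. It therefore defines a null set of $(\omega,\lambda)$, whose image under the same $C^1$ map is null. Since $w\ge0$, this proves (i).

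*Step 3: Stability.* For nearby data, the implicit function theorem gives a locally unique zero of $\mathcal S$, which is Lipschitz in the data. Its masses are positive. The function $\eta$ is then Lipschitz in the data for the $L^1$ norm, so $(y,p,u)$ is Lipschitz for the uniform norm.

The new gap is close to $w$ in $C^2$. By (i), it is strictly convex near each interior contact and strictly decreasing near each terminal one. It is positive elsewhere. Hence the zero defines a stationary pair with exactly the prescribed contact points.

Conversely, consider stationary pairs for data tending to $(\gamma,\zeta,b)$, with controls tending to $u$ in $L^\infty$. Their gaps converge to $w$ in $W^{2,\infty}$. By (i), they eventually have at most one contact point near each $(\tau_k,i_k)$, and none elsewhere. Test the first relation of (2.1) with bounded directions dual to the active gradients at $u$. This shows that the corresponding masses tend to $a_k>0$. These pairs therefore give zeros of the perturbed shooting maps that tend to $\omega$, and they eventually coincide with the pairs constructed above. □

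## 8 Conclusion and Remarks

For $0<s<2q-d$, Gaussian noise in the bound and in the cost makes the contact set of every regular stationary pair finite, almost surely. Under (A2), the exponent $d/(2q-s)$ in the local count is exact. The upper bound uses only the smoothing property of the control-to-constraint map and convexity up to finite rank. This is why constraint independence plays no role, and why one proof covers both ordinary and elliptic equations.

Several questions are not settled here. The two bounds in Corollary 3.4 differ by a power of $\log(1/\varepsilon)$. We do not know whether the contact set is finite for $2q-d\le s\le2q$. In the first-order analogue $q=d=1$, it can be infinite in this range: Sinai [16] obtains a set of dimension $1/2$ for integrated Brownian motion, where $s=3/2$.

We have removed the random tilt only under coercivity on the whole space, and not under the weaker second-order condition of [9]. Finally, the exceptional null set depends on the problem. Our results therefore do not bound the number of changes of structure along an entire continuation path.
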